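\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cyc}{\mathrm{OPT}^{\mathrm{cyc}}}
\newcommand{\lp}{\mathrm{LP}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\calO}{\mathcal{O}}

\title{Weighted Packet Routing for Rechargeable Networks:\\ Hardness and Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to provision a network of rechargeable links, such as a payment channel network, for a known sequence of weighted packets. Each packet is either sent along one simple path or rejected, which forfeits a fee for every link of a shortest route. The goal is to minimise the cost of the capacity plus the forfeited fees. A constant approximation is known for one link.

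For any fixed positive proportional fee, we determine the approximability on $n$-node networks up to doubly logarithmic factors. There is an $\calO(\log n\log\log n)$-approximation, and there is no $o(\log n/\log\log n)$-approximation unless $\mathrm{P}=\mathrm{NP}$. If there are $k$ senders and receivers and the weights differ by a factor of at most $W$, we obtain the ratio $\calO(\sqrt{\log k}+W)$. The same algorithm gives an $\calO(\sqrt{\log k})$-approximation for single-commodity robust network design with integer capacities and an explicit list of scenarios. Finally, if capacity can be redistributed around cycles for free, then a constant approximation exists on every network, and the capacity needed to accept all packets can fall by a factor of $\Omega(\log n/\log\log n)$.
\end{abstract}

\section{Introduction}

This paper asks how cheaply a network of rechargeable links can serve a given sequence of packets. A rechargeable link holds a fixed amount of capacity, divided between its two ends. Forwarding a packet moves the weight of the packet from the forwarding end to the other end.

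Schmid, Svoboda and Yeo~\cite{SSY} studied one such link. They showed that minimising the capacity plus the cost of rejected packets is NP-hard, and they gave a $(1+\varepsilon)(1+\sqrt3)$-approximation. They also proposed two steps towards networks: packets that cross several links, and redistribution of capacity around cycles. Chatterjee et al.~\cite{CKSSY} describe the extension to networks as the main open question of~\cite{SSY}. For $p$ parties who may open any links they like, they obtain an $\calO(p)$-approximation by building a star, in which each packet has only one route. Related design problems appear in~\cite{AWW}.

We consider an arbitrary given network, so the routes are part of the solution. A route has two effects: it delivers a packet, and it recharges its links for traffic in the opposite direction. We show that using the second effect well can be worth an almost logarithmic factor, and that doing so is intractable.

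\paragraph{Rechargeable networks.}
The network is a connected graph $G=(V,E)$ whose $n$ nodes are the players. One unit of capacity on link $e$ has a price $c_e>0$, and $d$ denotes the shortest-path distance under these prices. The players place capacity at both ends of each link before the first packet arrives. The total $M_e$ on link $e$ then stays fixed and costs $c_eM_e$.

\paragraph{Player actions and costs.}
The packets are known in advance and are processed in order. For a packet of weight $x$ from $u$ to $v$, the players have two options.
\begin{itemize}
\item \textbf{Accept packet.} They choose one simple path from $u$ to $v$, with any number of links, on which every forwarding end holds at least $x$. On each link of the path, $x$ moves to the other end.
\item \textbf{Reject packet.} They pay $d(u,v)(fx+m)$, where $f,m\ge0$ are fixed constants. With unit prices, this is the fee $fx+m$ for every link of a shortest route.
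\end{itemize}
\emph{Weighted packet routing} is the problem of minimising the total cost. On one link of unit price it is the problem of~\cite{SSY}.

\paragraph{Practical motivation.}
In a payment channel network~\cite{PD}, links are channels, packets are payments, and capacity is locked capital. For unit payments, or payments that can be split arbitrarily, the choice of routes does not affect which later payments are feasible~\cite{DGGP,Pickhardt}. This fails for indivisible payments of different sizes. Our results bound how much extra capital such payments require, and how much of it rebalancing protocols such as~\cite{KG} can save.

\paragraph{Our contributions.}
The following results hold for every fixed $f>0$ and $m\ge0$, and also when rejections are forbidden. The approximation ratios contain a factor $\max\{1,1/f\}$ if rejections are allowed.
\begin{enumerate}
\item Unless $\mathrm P=\mathrm{NP}$, every polynomial-time algorithm has ratio $\Omega(\log n/\log\log n)$, even with unit prices (Theorem~\ref{thm:hard}). Routing on a single spanning tree achieves $\calO(\log n\log\log n)$, or $\calO(\log n)$ with the trees of the recent preprint~\cite{Haj} (Theorem~\ref{thm:tree}).
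\item If $k$ players send or receive packets and the weights differ by a factor of at most $W$, there is an $\calO(\sqrt{\log k}+W)$-approximation (Theorem~\ref{thm:sqrt}). The near-logarithmic hardness therefore requires packets of very different sizes.
\item With free cyclic redistribution there is a constant approximation for all networks and all weights (Theorem~\ref{thm:cyc}).
\end{enumerate}
We also bound the capacity that free redistribution can save when all packets are accepted. The largest saving is a factor $(\log n)^{1\pm o(1)}$ in general, and $(\log k)^{1/2-o(1)}$ for equal weights (Theorem~\ref{thm:save}). The assumption $f>0$ is needed: for $f=0$, even stars have no polylogarithmic approximation unless NP has quasi-polynomial algorithms (Theorem~\ref{thm:zero}).

The second result carries over to \emph{single-commodity robust network design}~\cite{Sanita,OSZ}. There one buys integer capacities that can carry each of a given list of integer supply vectors. The best general ratio we know of is logarithmic and comes from tree embeddings. We obtain $\calO(\sqrt{\log k})$ (Corollary~\ref{cor:rnd}). One of the three steps rests on recent work on Lipschitz extension into $\ell_1$~\cite{Naor,OpenAI}. That work gives fractional capacities, and our other two steps turn them into integral ones at a constant loss.

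\paragraph{Organisation.}
Section~\ref{sec:not} fixes notation, and Section~\ref{sec:pre} sets up a linear program and two ways to route from it. The sublogarithmic algorithm is in Section~\ref{sec:alg} and the lower bound is in Section~\ref{sec:hard}. Section~\ref{sec:ext} treats redistribution and the case $f=0$. Section~\ref{sec:disc} lists open questions.

\section{Notation and definitions}\label{sec:not}

There are $t$ packets, with weights $x_1,\dots,x_t>0$. We write $W=x_{\max}/x_{\min}$. A \emph{terminal} is a sender or receiver of a packet. The set of terminals is $K$, and $k=|K|\ge2$. Let $b_i(v)$ be the weight received minus the weight sent by $v$ in the first $i$ packets, and let $b_i(S)=\sum_{v\in S}b_i(v)$.

The set of links leaving $S\subseteq V$ is $\delta(S)$. For $y\in\mathbb R_{\ge0}^E$ and $F\subseteq E$ we write $c(y)=\sum_ec_ey_e$, $c(F)=\sum_{e\in F}c_e$ and $y(F)=\sum_{e\in F}y_e$. We say that $y$ \emph{supports} a zero-sum vector $b$ if some flow with net inflows $b$ has absolute value at most $y_e$ on each link $e$. By the max-flow min-cut theorem, this holds exactly when $|b(S)|\le y(\delta(S))$ for all $S$.

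We denote by $\opt$ the least cost of a solution that accepts every packet. Finally, $z_+=\max\{z,0\}$.

\section{Preliminary observations and building blocks}\label{sec:pre}

We first remove rejections, then give a lower bound on $\opt$, and then show how to obtain routes from it.

\subsection{Accepting all packets}

\begin{lemma}\label{lem:accept}
If $f>0$, every solution can be turned into one that accepts all packets and costs at most $\max\{1,1/f\}$ times as much.
\end{lemma}
\begin{proof}
For each rejected packet of weight $x$ from $u$ to $v$, add $x$ at the forwarding end of every link of a shortest path, and send the packet along that path. No end ever holds less than it did before. The added capacity costs $d(u,v)x$, which is at most $1/f$ times the cost of the rejection.
\end{proof}

It therefore suffices to compare our algorithms with $\opt$.

\subsection{The linear program}

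Let
\[
\lp=\min\{c(y): y\text{ supports each of }b_1,\dots,b_t\}.
\]
With one flow for each $i$, this program has polynomial size. In any solution, the net flow over a link $e$ during any period is at most $M_e$ in absolute value. Hence $\lp\le\opt$.

For a map $\Phi=(\Phi_1,\dots,\Phi_t):V\to\mathbb R^t$, write $\langle\Phi,b\rangle=\sum_{i,v}\Phi_i(v)b_i(v)$. If $y$ supports all $b_i$, then expanding $b_i$ into its flow gives
\begin{equation}\label{eq:weak}
\langle\Phi,b\rangle\le\sum_{uv\in E}y_{uv}\|\Phi(u)-\Phi(v)\|_1 .
\end{equation}
By duality, $\lp$ is the maximum of $\langle\Phi,b\rangle$ over all $1$-Lipschitz maps $\Phi:(V,d)\to\ell_1^t$.

\subsection{Routing from a fractional solution}

The first method adds a reserve to every link in use, as is done for one link in~\cite{SSY}.

\begin{lemma}\label{lem:reserve}
If $y$ supports all $b_i$, one can compute in polynomial time a solution that accepts all packets and costs $2c(y)+2x_{\max}\,c(\supp y)$.
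\end{lemma}
\begin{proof}
Place $y_e+x_{\max}$ at both ends of each link $e\in\supp y$, and send every packet along any feasible simple path. Suppose that packet $i$ is the first without one. Let $S$ be the set of nodes its sender can reach through ends that hold at least $x_i$. The receiver is outside $S$, so $b_i(S)\ne b_{i-1}(S)$, and $\delta(S)$ contains a link of $\supp y$. Each such link $e$ holds less than $x_{\max}$ at its end in $S$, so it has carried a net weight of more than $y_e$ out of $S$. Thus $|b_{i-1}(S)|>y(\delta(S))$, a contradiction.
\end{proof}

The second method is tree routing, a standard tool in robust network design~\cite{GOS}. Given $y\ge0$, one can compute in polynomial time a spanning tree $T$ of $G$ with
\[
\sum_{uv\in E}y_{uv}\,d_T(u,v)\le\sigma(n)\,c(y),
\]
where $\sigma(n)=\calO(\log n\log\log n)$~\cite{AN}. The preprint~\cite{Haj} improves the expected stretch of a random spanning tree to $\calO(\log n)$.

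\begin{theorem}\label{thm:tree}
A solution that accepts all packets and costs at most $2\sigma(n)\lp$ can be computed in polynomial time. For fixed $f>0$, this is an $\calO(\sigma(n))$-approximation for weighted packet routing.
\end{theorem}
\begin{proof}
Take an optimal $y$ and its tree $T$, and route every packet in $T$. If a link of $T$ separates $S$ from the rest of $T$, its net flow after $i$ packets is $\pm b_i(S)$. So $y(\delta(S))$ at each of its ends is enough. The total cost is $2\sum_{uv}y_{uv}d_T(u,v)$. Now apply Lemma~\ref{lem:accept}.
\end{proof}

\section{A sublogarithmic approximation algorithm for similar weights}\label{sec:alg}

To use Lemma~\ref{lem:reserve}, we need a cheap fractional solution whose support is also cheap. Scale the weights so that $x_{\min}=2$. If a set $S$ separates the endpoints of packet $i$, then $|b_i(S)-b_{i-1}(S)|\ge2$. Call $S$ \emph{balanced} if $b_i(S)=0$ for all $i$. We get
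\begin{equation}\label{eq:gran}
\text{every set $S$ is balanced or has }\max_i|b_i(S)|\ge1 .
\end{equation}
Lemmas~\ref{lem:groups} and~\ref{lem:term} hold for any zero-sum vectors $b_i$ on $K$ that satisfy~\eqref{eq:gran}.

The algorithm has three steps. It splits the terminals into groups that are cheap to connect. It solves the linear program for each group using only direct connections between terminals. It then moves this solution onto a graph that is about as cheap as a spanning tree of the group.

\subsection{Splitting the terminals into groups}

For a balanced set $K'\subseteq K$, let $\lp(K')$ be the value of the linear program in $G$ when the vectors $b_i$ are set to zero outside $K'$. Different groups may share capacity in the fractional solution, so we must show that separating them costs little. We use the moat-growing method of Goemans and Williamson~\cite{GW}, in the spirit of the clustering in~\cite{BHM}.

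\begin{lemma}\label{lem:groups}
In polynomial time one can partition $K$ into balanced sets $K_1,\dots,K_q$ and find trees $T_j$ in $G$ spanning $K_j$, such that $\sum_jc(T_j)\le2\,\lp$ and $\sum_j\lp(K_j)\le17\,\lp$.
\end{lemma}
\begin{proof}
Let $y$ be optimal. Call $S$ \emph{thin} if $y(\delta(S))<1$. Thin sets are balanced by~\eqref{eq:gran}.

\emph{The trees.} Start with every node as its own component. Raise a variable $\mu_S$ at unit rate for each current component $S$ that is not thin. When a link $e$ between two components satisfies $\sum_{S:e\in\delta(S)}\mu_S=c_e$, add it to a forest and merge the components. Stop when all components are thin. Then
\[
\sum_S\mu_S\le\sum_S\mu_S\,y(\delta(S))\le c(y).
\]
Next, while some thin component from the run is left by exactly one forest link, delete that link. Let $F$ be the resulting forest. Contracting the components of any moment of the run turns $F$ into a forest with no thin leaf. So the growing components have average degree at most $2$, and $c(F)=\sum_S\mu_S|F\cap\delta(S)|\le2\,\lp$.

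Let $\mathcal D$ consist of the thin components from the run that no link of $F$ leaves. This family is laminar and covers $V$. Any two trees of $F$ are separated by a member of $\mathcal D$. This is clear if they lie in different final components. Otherwise, consider the path that joined them before the deletions. The set that caused the first deletion on this path is crossed by the path exactly once, so it separates the two trees.

Let $T_1,\dots,T_q$ be the trees of $F$ that contain terminals, and let $K_j$ be the terminals of $T_j$. Let $D_j$ be the smallest member of $\mathcal D$ that contains $T_j$. The sets $D_j$ are distinct, and we number them by increasing size. Then $K\cap D_j$ is the union of $K_j$ and some earlier groups. By induction, every $K_j$ is balanced.

\emph{The cost of separating the groups.} This part is only used in the analysis. We process the groups in order, and for group $j$ we contract a subset of $D_j$. Every later set $D_{j'}$ contains $D_j$ or avoids it, so it remains a thin set. Each node of the contracted graph has a location in $V$. Distances refer to these locations, and the \emph{volume} of the graph is $\sum_{uv}y_{uv}d(u,v)$. Initially the volume is at most $\lp$. Before step $j$, the contracted graph supports the restriction of each $b_i$ to $K_j\cup\dots\cup K_q$.

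Fix $o\in K_j$ and put $\rho=c(T_j)$. If $\rho=0$, all $b_i$ vanish on $K_j$ and we skip the step. Otherwise let $S$ minimise $y(\delta(S))$ subject to $K_j\subseteq S\subseteq D_j$. Then $S$ is thin. Define
\[
\lambda(v)=(d(o,v)-2\rho)_+,\qquad \nu(u,v)=d(u,v)-|\lambda(u)-\lambda(v)|\ge0,
\]
and let $\nu_j$ be the sum of $y_{uv}\nu(u,v)$ over the links inside $S$.

Take an optimal dual solution $\varphi$ for $\lp(K_j)$ with $\varphi(o)=0$. Put
\[
\Phi(v)=\min\{1,(2-d(o,v)/\rho)_+\}\,\varphi(v)\quad\text{for }v\in S,
\]
and $\Phi=0$ outside $S$. Then $\Phi=\varphi$ on $K_j$, $\Phi=0$ on later groups, and $\|\Phi\|_1\le\rho$ everywhere.

For $u,v\in S$ we have $\|\Phi(u)-\Phi(v)\|_1\le3\nu(u,v)$. If both are within distance $2\rho$ of $o$, this is the product rule. If neither is, both values are zero. If only $u$ is, then $\|\Phi(u)\|_1\le2(2\rho-d(o,u))\le2\nu(u,v)$. Hence~\eqref{eq:weak} gives
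\[
\lp(K_j)\le3\nu_j+\rho .
\]

Now contract $S$ to one node located at $o$. Since $K_j$ is balanced, the later groups remain supported. The links inside $S$ disappear. A link $e\in\delta(S)$ with inner end $v_e$ becomes longer by at most $d(o,v_e)\le2\rho+\lambda(v_e)$. As $S$ is a minimum cut, there is a flow from $K_j$ that stays inside $S$ until it saturates $\delta(S)$. Since $\lambda=0$ on $K_j$, following its paths shows that
\[
\sum_{e\in\delta(S)}y_e\lambda(v_e)\le\sum_{uv\text{ inside }S}y_{uv}|\lambda(u)-\lambda(v)| .
\]
So the volume falls by at least $\nu_j-2\rho$. It follows that $\sum_j\nu_j\le\lp+2c(F)$, and therefore $\sum_j\lp(K_j)\le3\,\lp+7c(F)\le17\,\lp$.
\end{proof}

\subsection{Removing the other nodes}

The next lemma is a Lipschitz extension statement for $\ell_1$, and we claim no novelty for its method. Makarychev and Makarychev~\cite{MM} linked such statements to vertex sparsifiers, and Naor~\cite{Naor} recently obtained cut sparsifiers of quality $\calO(\sqrt{\log k})$. We need a version for arbitrary prices, so we give a proof. It follows Ball's scheme~\cite{Ball}. The cubic smoothing and the fourth-power potential come from~\cite{OpenAI} (see also~\cite{CWX}), and the forward and backward martingales come from~\cite{NPSS}.

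\begin{lemma}\label{lem:term}
The linear program on the complete graph over $K$, with prices $d$, has value $\calO(\sqrt{\log k})\,\lp$.
\end{lemma}
\begin{proof}
Assume $\lp>0$. Let $\varphi:K\to\ell_1^t$ be an optimal dual solution for the complete graph. Let $y$ be feasible in $G$ and positive on every link, with $c(y)\le2\,\lp$. Put $w_e=y_e/c_e$. We extend $\varphi$ to a map $\Phi$ on $V$ such that
\begin{equation}\label{eq:energy}
\sum_{uv\in E}w_{uv}\|\Phi(u)-\Phi(v)\|_1^2=\calO(\log k)\,c(y).
\end{equation}
The lemma then follows from~\eqref{eq:weak} and the Cauchy--Schwarz inequality.

\emph{Excursions.} Consider the random walk that picks links in proportion to $w$, and let $w(v)$ be the total weight at $v$. Start it at each $a\in K$ with mass $w(a)$, and stop it when it next visits $K$. This gives a finite measure on walks $v_0,\dots,v_\tau$, and we write $\int$ for integration against it. The mass of a walk is the product of the weights of its steps, divided by the product of $w(v)$ over its inner nodes. So the measure is invariant under reversal. Summing over the parts before and after a given step shows that each link $e$ is traversed with total mass $w_e$ in each direction. Since $\tau$ has exponential tails, all sums below converge.

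\emph{The extension.} Let $\Omega=\{(i,\theta):\min\varphi_i<\theta<\max\varphi_i\}$, with Lebesgue measure in $\theta$. For $a\in K$, let $z(a)$ be the indicator function of $\{(i,\theta):\varphi_i(a)>\theta\}$. With $\|\cdot\|$ denoting the norm of $L^2(\Omega)$,
\[
\|z(a)-z(a')\|^2=\|\varphi(a)-\varphi(a')\|_1\le d(a,a').
\]
For $v\notin K$, let $z(v)$ be the expectation of $z$ at the first terminal reached by the walk from $v$. Put $\psi(s)=3s^2-2s^3$, and let $\Phi_i(v)$ be $\min\varphi_i$ plus the integral of $\psi(z(v)(i,\theta))$ over $\theta$. Then $\Phi=\varphi$ on $K$.

\emph{First estimate.} For a step $v_jv_{j+1}$ of a walk, put $P=z(v_j)-z(v_0)$ and $Q=z(v_{j+1})-z(v_0)$. Since $z(v_0)$ takes only the values $0$ and $1$, the functions $P$ and $Q$ have the same sign pointwise. Also $|\psi'(s)|\le6\min\{s,1-s\}$ on $[0,1]$. So pointwise $|\psi(z(v_{j+1}))-\psi(z(v_j))|\le3|P+Q|\,|Q-P|$, and hence
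\[
\|\Phi(v_{j+1})-\Phi(v_j)\|_1\le3\|P+Q\|\,\|Q-P\|.
\]
Moreover,
\begin{align*}
\|Q\|^4-\|P\|^4-4\|P\|^2\langle P,Q-P\rangle
&=(\|Q\|^2-\|P\|^2)^2+2\|P\|^2\|Q-P\|^2\\
&\ge\tfrac29\|P+Q\|^2\|Q-P\|^2 .
\end{align*}
For the inequality, use the second summand if $\|Q\|\le2\|P\|$. Otherwise use the first, together with $\|P+Q\|\,\|Q-P\|\le\|P\|^2+\|Q\|^2\le\frac53(\|Q\|^2-\|P\|^2)$.

Sum over the steps and integrate. The inner-product terms vanish, because $P=0$ in the first step and $z$ is harmonic outside $K$. The fourth powers telescope, which leaves
\begin{equation}\label{eq:first}
2\sum_{uv}w_{uv}\|\Phi(u)-\Phi(v)\|_1^2\le41\int\|z(v_\tau)-z(v_0)\|^4\le41\int d(v_0,v_\tau)^2 .
\end{equation}

\emph{Second estimate.} Let $p=2\log_2k$ and $\gamma(v)=(d(v,a))_{a\in K}\in\ell_p^k$. Then $\|\gamma(u)-\gamma(v)\|_p\le\sqrt2\,c_{uv}$ on links, and $d(v_0,v_\tau)\le\|\gamma(v_\tau)-\gamma(v_0)\|_p$. Let $\Delta(v)$ be the expected change of $\gamma$ in one step from $v$, and put
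\[
Y=\gamma(v_\tau)-\gamma(v_0)-\sum_{0<j<\tau}\Delta(v_j).
\]
If $Y'$ is the same quantity for the reversed walk, then $Y-Y'=2(\gamma(v_\tau)-\gamma(v_0))$. By invariance under reversal, $\int d(v_0,v_\tau)^2\le\int\|Y\|_p^2$.

The vector $Y$ is the first increment of $\gamma$ plus the later increments centred at their conditional means. For $p\ge2$ and a mean-zero vector $\xi$ we have $\mathbb E\|u+\xi\|_p^2\le\|u\|_p^2+(p-1)\mathbb E\|\xi\|_p^2$~\cite{Pinelis}. Centring multiplies a second moment by at most $4$. Therefore
\[
\int\|Y\|_p^2\le4p\cdot2\sum_ew_e\cdot2c_e^2=16p\,c(y).
\]
Together with~\eqref{eq:first}, this proves~\eqref{eq:energy}.
\end{proof}

\subsection{Making the support light}

We use the following consequence of~\cite{BSS}. For a weighted graph on $N$ nodes, one can compute in polynomial time a reweighted subgraph with $\calO(N)$ edges in which every cut has between one and two times its original weight.

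Applying this to each length scale separately would cost one spanning tree per scale. To avoid that loss, we show that the edges kept at one scale allow us to shorten the tree used at the next. Related potential arguments are used for light spanners~\cite{CWN,LS}.

\begin{lemma}\label{lem:light}
Let $y$ be capacities on the pairs of a finite metric space $(K,d)$, priced by $d$. Let $L$ be the length of a minimum spanning tree. In polynomial time one can find $y^*$ such that $y^*(\delta(S))\ge y(\delta(S))$ for all $S\subseteq K$, $c(y^*)=\calO(c(y))$ and $c(\supp y^*)=\calO(L)$.
\end{lemma}
\begin{proof}
A pair has \emph{scale} $r=2^j$ if its length lies in $(r,2r]$. We treat the four residues of $j$ modulo $4$ separately and add the results. So we may assume that successive scales differ by a factor of at least $16$. We process them in increasing order, starting from $y^*=0$.

We maintain a graph $H$ on $K$ that contains $\supp y^*$, and we regard its edges as line segments. We also maintain a metric tree $T$ with a $1$-Lipschitz map into $H$. Its total length is $|T|$. Initially both are the minimum spanning tree. The invariant is that, when scale $r$ begins, every terminal is within distance $r$ in $H$ of the image of $T$.

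\emph{Pruning.} Root $T$ anywhere. Let $T_0$ consist of the root and all points that have a descendant at distance at least $r$. If $T_0$ has $\lambda$ leaves other than the root, then $|T_0|\le|T|-\lambda r$. Each terminal $a$ is within distance $2r$ in $H$ of the image of some point $p_a\in T_0$.

The root and the branch points divide $T_0$ into at most $2\lambda$ paths, called \emph{segments}. Cut each segment into \emph{intervals} of length $14r$, of which the last may be shorter. If $\lambda=0$, the root is the only interval. Assign each terminal $a$ to an interval containing $p_a$. The terminals of one interval form a \emph{cluster}, which has diameter at most $18r$ in $H$. Choose a centre in every nonempty cluster.

\emph{Sparsifying.} A pair $ab$ of scale $r$ with $y_{ab}>0$ is \emph{local} if its ends are assigned to the same interval, or to consecutive intervals of a segment. For such a pair, add $y_{ab}$ to $y^*$ along a shortest path in $H$. This path has length at most $32r$.

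The other pairs of scale $r$ with positive capacity form a weighted graph on the clusters. Let $N$ be its number of non-isolated nodes. Sparsify it to $\calO(N)$ pairs with weights $y'$. Add these pairs to $H$, and add $y'$ to $y^*$. Finally, for every non-local pair $ab$, add $y_{ab}+y'_{ab}$ to $y^*$ along shortest paths in $H$ from $a$ and from $b$ to their centres.

Summing over single clusters shows that the total of $y'$ is at most twice the total of $y$ on these pairs. So the capacity added at this scale costs at most a constant times the cost of $y$ at this scale.

To compare cuts, fix $S$ and let $S'$ be the union of the clusters whose centres lie in $S$. If a pair is cut by exactly one of $S$ and $S'$, then $S$ separates one of its ends from that end's centre. So the paths to the centres make up for passing from $S$ to $S'$ under $y$, and for passing back under $y'$. On $\delta(S')$, the weight $y'$ dominates the non-local part of $y$. Hence the added capacity dominates the scale-$r$ part of $y$ on $\delta(S)$.

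\emph{Shortening.} We have added length $\calO(Nr)$ to $H$. We now build the next tree so that it is shorter than $T$ by at least $Nr/256$.

The sparsifier leaves none of the $N$ clusters isolated, so it contains a forest on the clusters with at least $N/2$ pairs. Mark each interval independently with probability $1/2$. \emph{Select} an interval if it is marked and its predecessor in the segment, if any, is unmarked. Both intervals of a non-local pair are selected with probability at least $1/16$. So we can fix a selection in which $J\ge N/32$ pairs of the forest have both intervals selected. If $J\le8\lambda$, take $T_0$ as the next tree. It is shorter than $T$ by at least $Jr/8$.

Suppose that $J>8\lambda$. For each of the $J$ pairs $ab$, attach to $T_0$ a new path from $p_a$ to $p_b$ of length at most $6r$, mapped into $H$ through $a$ and $b$. The selected intervals divide the rest of each segment into \emph{gaps}. We always count a gap at each end of a segment, even if its length is zero. At most $4\lambda$ gaps touch the end of a segment. Every other gap has length at least $14r$, since consecutive intervals are never both selected.

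If we contract the selected intervals, the gaps form a tree and the $J$ new paths form a forest. Extend this forest to a spanning tree by adding gaps. Exactly $J$ gaps are left out. Cut each omitted end gap at one point, and remove an open piece of length $14r$ from every other omitted gap. After undoing the contraction we have a tree of length at most
\[
|T_0|+6rJ-14r(J-4\lambda)\le|T_0|-Jr .
\]
Every terminal is within distance $2r+7r<16r$ of its image, so the invariant holds at the next scale.

In both cases the tree shrinks by at least $Jr/8\ge Nr/256$. It shrinks by at most $L$ in total, so the final graph $H$ has length $\calO(L)$.

For the running time, note that at most $k^2$ scales are nonempty, and each adds at most $k$ paths to $T$. Only the intervals with terminals and their predecessors need to be stored, and only intervals with terminals need to be selected. The selection can be found by the method of conditional expectations.
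\end{proof}

We can now combine the three steps.

\begin{theorem}\label{thm:sqrt}
A solution that accepts all packets and costs $\calO(\sqrt{\log k}+W)\,\lp$ can be computed in polynomial time. For fixed $f>0$, this is an $\calO(\sqrt{\log k}+W)$-approximation for weighted packet routing.
\end{theorem}
\begin{proof}
Form the groups of Lemma~\ref{lem:groups}. For each group $K_j$, solve the linear program for the restricted vectors on the complete graph over $K_j$. By Lemma~\ref{lem:term}, its value is $\calO(\sqrt{\log k})\,\lp(K_j)$. Apply Lemma~\ref{lem:light}, where $L\le2c(T_j)$. Replace each pair by a shortest path in $G$ and add up over the groups. The result $y$ supports every $b_i$ and satisfies
\begin{equation}\label{eq:round}
c(y)=\calO(\sqrt{\log k})\,\lp,\qquad c(\supp y)=\calO(\lp).
\end{equation}
Since $x_{\max}=2W$, Lemmas~\ref{lem:reserve} and~\ref{lem:accept} finish the proof.
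\end{proof}

\begin{corollary}\label{cor:rnd}
Given an undirected graph with prices and a list of integer zero-sum vectors on $k$ terminals, the cheapest integer capacities that support every vector of the list can be approximated within $\calO(\sqrt{\log k})$ in polynomial time.
\end{corollary}
\begin{proof}
Integer vectors satisfy~\eqref{eq:gran}. Compute $y$ as in~\eqref{eq:round} and round it up, which adds at most $c(\supp y)$ to the cost.
\end{proof}

\section{Hardness}\label{sec:hard}

We now show that for general weights, routing on one spanning tree is close to the best that an efficient algorithm can guarantee.

\begin{theorem}\label{thm:hard}
There is a constant $\beta>0$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a $(\beta\log n/\log\log n)$-approximate solution to weighted packet routing for all large $n$. This holds with unit prices, for any fixed $f,m\ge0$ that are not both zero, and also when rejections are forbidden.
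\end{theorem}

The reduction uses many copies of the diamond graph, familiar from the online Steiner tree problem~\cite{IW}. Packets of $h$ different sizes can share the capacity of a diamond only if other traffic keeps recharging its links. There is enough such traffic only if it takes routes that pass through a large part of the network.

\begin{proof}
Bazgan, Santha and Tuza~\cite{BST} proved that, unless $\mathrm P=\mathrm{NP}$, the longest path problem has no constant approximation on cubic Hamiltonian graphs. Let $\Gamma$ be such a graph on $N\ge8$ vertices, and put $h=\lceil\log_2N\rceil$.

\emph{Diamonds.} The graph $D_0$ is one link between two \emph{poles}. We obtain $D_j$ from $D_{j-1}$ by replacing every link with two parallel paths of two links. By induction, $D_j$ has $4^j$ links, every simple path between its poles has length $2^j$, and its links split into $2^j$ such paths.

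Let $1\le j\le h$ and $a_j=2^{h-j}$. In $D_h$, each link of $D_j$ has become a copy of $D_{h-j}$, which we call a \emph{$j$-cell}. Split each $j$-cell into pole-to-pole paths $P_1,\dots,P_{a_j}$, each of length $a_j$. The $4^j/2$ nodes of $D_j$ that are not in $D_{j-1}$ are the \emph{$j$-nodes}. Every $j$-cell has exactly one $j$-node as a pole, and every $j$-node is a pole of exactly two $j$-cells.

\emph{The network.} For each vertex $u$ of $\Gamma$, take a copy of $D_h$ with poles $u'$ and $u''$. For each edge $uv$ of $\Gamma$, add a node adjacent to $u',u'',v',v''$. Add a node $s'$ adjacent to all $u'$ and a node $s''$ adjacent to all $u''$. All prices are $1$. There are $(4^h+8)N$ links, and $\log n=\Theta(h)$.

\emph{The packets.} There are phases $j=1,\dots,h$, each consisting of $h$ identical rounds. A round of phase $j$ has two parts.
\begin{enumerate}
\item For each $j$-cell of each diamond, a \emph{cell packet} of weight $a_j/h$ goes from its $j$-node to its other pole.
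\item Then come $2^h$ pairs of \emph{long packets} of weight $1/h$. In each pair, one goes from $s'$ to $s''$ and the next goes back.
\end{enumerate}
After each phase, its packets are repeated in reverse order and with reversed directions. We do not count these as part of the phase.

\emph{A cheap solution.} We claim that $\opt\le7N4^h$. Place $2$ at both ends of every link. For every $j$ and every $j$-cell, add $a_j/h$ at both ends of each link of $P_1$. This costs $4(4^h+8)N+2N4^h\le7N4^h$.

Send each cell packet along the path $P_1$ of its cell. Send the long packets through all $N$ diamonds, following a Hamiltonian path of $\Gamma$. To fix their routes in phase $j$, split $D_j$ into $2^j$ pole-to-pole paths, which are chains of $j$-cells in $D_h$. Index the $2^h$ pairs of a round by a chain and a number $i\le a_j$. Both packets of the pair follow this chain in every diamond. In each cell, the packet that travels towards the $j$-node uses $P_1$, and the other uses $P_i$.

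The pair thus moves net flow $1/h$ from $P_1$ to $P_i$. Over a whole round, each link of each cell gains net flow exactly $1/h$ away from the $j$-node. So the net flow on a link never exceeds $2$ during the phase, apart from at most $a_j/h$ more on the paths $P_1$. The reversed packets retrace these routes and restore the initial state. This proves the claim.

\emph{Solutions with short routes are expensive.} Suppose that all packets are accepted, and that each long packet passes from pole to pole through at most $N/2$ diamonds. We claim that
\begin{equation}\label{eq:lower}
\sum_eM_e\ge\frac{hN4^h}{2(\log_2h+4)} .
\end{equation}
Fix a phase $j$, and call a link \emph{wide} if $M_e\ge a_j/h$. Cell packets of this phase can only use wide links. For a $j$-node $v$, let $\pi_v$ be the number of long packets of the phase that visit $v$. For an integer $0\le\rho<a_j$, let $B$ be the set of nodes within $\rho$ steps of $v$ inside its two $j$-cells.

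The only endpoint of a packet of the phase in $B$ is $v$. So the cell packets carry a net weight of exactly $2a_j$ out of $B$, whatever their routes. A long packet that meets $B$ must cross both cells from pole to pole, along shortest paths. It therefore visits $v$ and enters $B$ exactly once. Hence the net flow out of $B$ over wide links during the phase is at least $2a_j-\pi_v/h$. A link carries net flow at most $M_e$, so
\[
\sum_{e\in\delta(B)\text{ wide}}\min\{M_e,2a_j\}\ge2a_j-\pi_v/h .
\]
The truncation is valid because a truncated term alone satisfies the inequality.

As $v$ and $\rho$ vary, these $N4^ja_j/2$ cuts are disjoint. The phase has $h2^{h+1}$ long packets. Each visits $2^{j-1}$ of the $j$-nodes in every diamond it passes through, so $\sum_v\pi_v\le hN2^{h+j}/2$. Adding the inequalities gives
\[
\sum_{e:\,M_e\ge a_j/h}\min\{M_e,2a_j\}\ge N4^h-\frac{a_j}{h}\sum_v\pi_v\ge\frac{N4^h}{2}.
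\]
Now sum over $j$ and consider one link $e$. The phases with $2a_j\le M_e$ contribute at most $2M_e$ in total. At most $\log_2h+2$ phases have $M_e/2<a_j\le hM_e$, and each contributes $M_e$. The other phases contribute nothing. This proves~\eqref{eq:lower}.

\emph{Conclusion.} Suppose first that rejections are forbidden. In a solution with ratio below $h/(14(\log_2h+4))$, some long packet passes through more than $N/2$ diamonds. Its route is simple, so the sequence of diamonds it touches is a walk in $\Gamma$ with no repeated edge. As $\Gamma$ is cubic, no vertex occurs twice in the interior of this walk. Deleting its first and last entries leaves a simple path with more than $N/2-2$ vertices. This is a constant approximation of the longest path.

If rejections are allowed, each costs at least $f/h+m$. Repeat the whole sequence more than $hN4^h/(f/h+m)$ times, which is a polynomial number. The cheap solution remains feasible. A solution with the above ratio costs less than $hN4^h$, so in some repetition it rejects nothing. The proof of~\eqref{eq:lower} does not depend on the starting state, and we apply it to that repetition.
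\end{proof}

\section{Extensions}\label{sec:ext}

We consider two changes to the model: allowing cyclic redistribution, and dropping the proportional fee.

\subsection{The value of cyclic redistribution}

In a cyclic redistribution~\cite{SSY}, the players push some amount around a cycle at a moment between two packets, provided that every forwarding end holds this amount. If each redistribution costs at least a fixed positive fee, Theorem~\ref{thm:hard} still holds, by the repetition argument above. We now assume that redistribution is free, and we write $\cyc$ for the least cost of accepting all packets. Lemma~\ref{lem:accept} and the bound $\lp\le\cyc$ hold with the same proofs.

\begin{theorem}\label{thm:cyc}
With free cyclic redistribution, a solution of cost at most $18\,\cyc$ that accepts all packets can be computed in polynomial time. If rejections are allowed and $f>0$, it is an $18\max\{1,1/f\}$-approximation.
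\end{theorem}
\begin{proof}
Let $y$ be optimal for the linear program, with flows $g_1,\dots,g_t$. As in quality-of-service multicast~\cite{CNS}, we buy one forest per weight class. Let $F_j$ be a $2$-approximate Steiner forest~\cite{GW} that connects the endpoints of each packet with weight in $(2^{j-1},2^j]$. Place $y_e+\sum_{j:e\in F_j}2^j$ at both ends of each link $e$.

In an optimal solution, the links with $M_e>2^{j-1}$ connect the same pairs. So our cost is at most
\[
2\,\lp+4\sum_ec_e\sum_{j:\,2^j<2M_e}2^j\le2\,\lp+16\,\cyc .
\]
We keep the net flow equal to $g_i$ after packet $i$, starting from $g_0=0$. Given net flow $g_{i-1}$, packet $i$ fits along the forest of its class. The new net flow differs from $g_i$ by a circulation. Decompose the required correction into cycles that agree with its direction on every link, and push them one at a time. Each link moves monotonically between two feasible states, so every push is feasible.
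\end{proof}

\begin{theorem}\label{thm:save}
The worst-case ratio $\opt/\cyc$ on $n$ nodes is $\Omega(\log n/\log\log n)$ and at most $2\sigma(n)$. For equal weights, arbitrary prices and at most $k$ terminals, it is $\Omega(\sqrt{\log k}/\log\log k)$ and $\calO(\sqrt{\log k})$.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorems~\ref{thm:tree} and~\ref{thm:sqrt}, since $\lp\le\cyc$.

For the first lower bound, take one diamond $D_h$ with only the cell packets of Section~\ref{sec:hard} and their reversals. Redistribution can do the work of the long packets, so $\cyc\le6\cdot4^h$. The proof of~\eqref{eq:lower}, with all $\pi_v=0$, gives $\opt\ge h4^h/(\log_2h+4)$.

For equal weights we use a bound from~\cite{MM}, which rests on work of Figiel, Johnson and Schechtman. For some $\alpha=\Omega(\sqrt{\log k}/\log\log k)$, there are a metric space $X$, a $k$-point subset $K$ and a $1$-Lipschitz map $\varphi$ from $K$ to a finite-dimensional $\ell_1$ space that has no $\alpha$-Lipschitz extension to $X$. By compactness we may take $X$ finite, and we regard it as a complete network.

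Separate $\varphi$ by a hyperplane from the restrictions to $K$ of the $\alpha$-Lipschitz maps. This gives a list $b'$ of zero-sum vectors on $K$ such that $U=\langle\varphi,b'\rangle$ exceeds $\alpha$ times the value of the linear program for $b'$. After perturbing and scaling, the vectors are integral. For each vector in turn, write it as a sequence of unit packets, repeat that sequence $L$ times, and then reverse all these packets. The resulting instance has $\lp\le LU/\alpha+\calO(1)$ as $L\to\infty$. The construction of Theorem~\ref{thm:cyc}, with a spanning tree on $K$ as its forest, gives $\cyc\le3LU/\alpha$ for large $L$.

Now replace the graph on $X\setminus K$ by a finite covering graph of girth greater than $LU/\min_ec_e$. Join every copy of a node to $K$ in the same way as its original, and keep all prices. Flows can be spread evenly over the copies, so the bound on $\cyc$ persists.

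Consider a solution without redistribution of cost at most $LU$. Every link it uses has capacity at least $1$, so the used links outside $K$ contain no cycle. Splitting each node of $K$ into one leaf per used link therefore gives a forest. By a theorem of Matou\v{s}ek~\cite{Mat}, a $1$-Lipschitz map from a subset of a metric tree to a Banach space has a $C$-Lipschitz extension, for an absolute constant $C\ge1$. Extend $\varphi$ over each tree of the forest. Then~\eqref{eq:weak}, applied to the used links, shows that the cost is at least $LU/C$. Hence $\opt/\cyc\ge\alpha/(3C)$.
\end{proof}

In particular, for equal weights no algorithm can improve the guarantee of Theorem~\ref{thm:sqrt} relative to $\lp$ by more than a factor $\calO(\log\log k)$.

\subsection{Networks without a proportional fee}

On one link, the ratio in~\cite{SSY} does not depend on $f$. On networks, the case $f=0$ is much harder.

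\begin{theorem}\label{thm:zero}
Let $f=0$, $m>0$ and $\varepsilon>0$. Unless NP has quasi-polynomial algorithms, weighted packet routing has no polynomial-time $2^{\log^{1-\varepsilon}n}$-approximation, even on a star with unit prices.
\end{theorem}
\begin{proof}
We reduce from \textsc{Min-Rep}, which has this hardness~\cite{Kortsarz}. Its input is a bipartite graph on $p$ labels, with each side partitioned into groups. A \emph{cover} is a set of labels that contains both ends of some edge between every two adjacent groups. The goal is a smallest cover.

Take a star with leaves $s'$, $s''$ and one leaf per label. For each left group $U$ and adjacent right group $U'$, create $p+1$ consecutive blocks. A block starts with $Z$ packets of weight $1/Z$ from $s'$ to $s''$. It continues with unit packets from $s''$ to each label of $U$, then along each edge from $U$ to $U'$, and then from each label of $U'$ to $s'$. Let $Q$ be the total number of unit packets, and put $Z=2pQ$. By rescaling the weights, we may assume that a rejection costs $1/Q$.

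Given a cover of size $\kappa$, put capacity $1$ on the links of its labels and of $s'$ and $s''$. In each block, accept the small packets and three unit packets that return the unit to $s'$ through the cover. The cost is at most $\kappa+3$.

Conversely, consider a solution of cost at most $p$. It rejects small packets of total weight at most $1/2$. If it accepted no packet from $U$ to $U'$ in their blocks, then $U\cup\{s''\}$ would receive a net weight above $p$, which exceeds the total capacity. So the labels whose links have capacity at least $1$ form a cover, and its size is at most the cost. If the cost exceeds $p$, take all labels as the cover.
\end{proof}

\section{Discussion and future work}\label{sec:disc}

For fixed $f>0$, and assuming $\mathrm P\ne\mathrm{NP}$, the best approximation ratio for weighted packet routing is $(\log n)^{1\pm o(1)}$. The lower bound needs packets of very different sizes, and it disappears when redistribution is free.

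Several questions remain. A doubly logarithmic gap separates our bounds for general weights. For intermediate spreads of weights, we do not know whether a ratio such as $\calO(\sqrt{\log k\,\log(2W)})$ is possible. Our reduction uses very long routes, so the case with a small hop limit is open. It would also be useful to know how many cyclic redistributions are needed to achieve the savings of Theorem~\ref{thm:save}.

\end{document}
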